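\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}

\title{Support vector machines and the radius of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hard-margin support vector machine (SVM) is determined by its support vectors. Adams, Farnell, and Story proved that for generic data in $\R^n$ these survive all sufficiently small perturbations. We estimate how small the perturbations must be. Consider any number of labeled points in the unit ball, with margin bounded below. We show that the points can be moved by at most $\eta$ so that the support vectors then survive every perturbation of size $\eta^{\beta_n}$, up to a power of $\log(1/\eta)$. Gaussian noise has the same effect, with a further loss that is polylogarithmic in the number of points. In dimensions $1,2,3,4,5$ the exponents are $1,1,\frac54,\frac54,\frac{11}{8}$, and we prove that each is optimal. In every dimension the optimal exponent is less than $\frac32$, and it tends to $\frac32$ at the rate $2^{-\Theta(n)}$.
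\end{abstract}

\maketitle

\section{Introduction}

Given two linearly separable classes of points in $\R^n$, a hard-margin support vector machine (SVM) finds the widest empty slab between them. The points on the boundary of the slab are the \emph{support vectors}. Adams, Farnell, and Story~\cite{AFS} described them for data in \emph{strong general position}, a condition that holds on an open dense set. For such data there are at most $n+1$ support vectors, the projections of their two convex hulls to the separating hyperplane meet in a single \emph{Radon point}, and there is a $\delta>0$ such that moving each point by less than $\delta$ preserves the set of support vectors.

Their theorem gives no value for $\delta$, and generic data can be arbitrarily close to degenerate data. The quantitative form of ``open and dense'' is therefore the following question. If every point may first be moved by $\eta$, how large can $\delta$ be made? We want an answer that does not deteriorate as the number of points grows.

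In this paper we answer the question, up to logarithmic factors, for $n\le5$, and we give two-sided bounds for all $n$. Put
\[
\alpha_n=\frac32-2^{-\lceil n/2\rceil},\qquad
\beta_n=\frac32-2^{-\max\{\lceil n/2\rceil,\;n-2\}}.
\]
For data in the unit ball with margin at least a fixed $\gamma\in(0,1]$, let $R_n(\eta)$ be the largest radius $\delta$ that can always be reached (Definition~\ref{def:radius}). Theorems~\ref{thm:exists} and~\ref{thm:example} show that for small $\eta$,
\begin{equation}\label{eq:main}
\frac{\eta^{\beta_n}}{\log^C(1/\eta)}\ \le\ R_n(\eta)\ \le\ C\eta^{\alpha_n},
\end{equation}
where $C$ depends only on $n$ and $\gamma$. The two exponents agree for $n=1,\dots,5$, where they equal $1,1,\frac54,\frac54,\frac{11}8$. For $n\ge6$ they differ, and we determine the distance of the optimal exponent from $\frac32$ only as $2^{-\Theta(n)}$. The other two conclusions of~\cite{AFS} quoted above hold throughout the ball of stability (Proposition~\ref{prop:radon}).

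The first perturbation need not be chosen with care. Theorem~\ref{thm:gauss} shows that adding Gaussian noise of size $\sigma$ to $m$ points gives, with high probability, a radius $\sigma^{\beta_n}$ up to a power of $\log(m/\sigma)$. This exponent is again optimal for $n\le5$.

Both sides of~\eqref{eq:main} come from one recursion. Suppose one data point slides across the margin, with its displacement measured in units of $\eta$. If certain support vectors persist over a displacement $\tau$, then typically one more persists over a displacement of about $(\tau\sqrt\eta)^{1/2}$. Conversely, two extra dimensions are enough to force this loss.

\section{Background on support vector machines}

We first fix notation and define the radius of stability. We then review related work and choose coordinates adapted to the separating hyperplane.

\subsection{Preliminaries}
A \emph{dataset} $X$ is a list $x_1,\dots,x_m\in\R^n$ with fixed labels $y_i\in\{+1,-1\}$, both of which occur. Let $\Delta$ be the set of nonnegative $\lambda\in\R^m$ whose entries sum to $1$ over each class. The \emph{margin} of $X$ is the distance between the convex hulls of the classes,
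\[
\min_{\lambda\in\Delta}\Big|\sum_i\lambda_iy_ix_i\Big|,
\]
and $X$ is separable when this is positive. We use the standard nearest-point description of the SVM~\cite{BB}. The minimizing vector $p=\sum_i\lambda_iy_ix_i$ is unique and is normal to the optimal hyperplane. The support vectors are the points that minimize $p\cdot y_ix_i$ within their class. A weight vector $\lambda\in\Delta$ is optimal exactly when it is supported on the indices that are minimizers for its own vector $p$.

For a set $S$ of indices meeting both classes, let $E_S$ be the space of $\mu\in\R^m$ that are supported on $S$ and sum to $0$ over each class. It has dimension $|S|-2$. The standard basis of $\R^m$ is $e_1,\dots,e_m$.

\subsection{The radius of stability}
An \emph{$\eta$-perturbation} moves each point by at most $\eta$.

\begin{definition}\label{def:radius}
The \emph{radius of stability} $\delta(X)$ of a separable dataset is the supremum of all $\delta\ge0$ such that every $\delta$-perturbation of $X$ is separable and has the same support vector indices. For other datasets put $\delta(X)=0$. For fixed $\gamma\in(0,1]$, let
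\[
R_n(\eta)=\inf_{\bar X}\ \sup\{\delta(X): X\text{ is an $\eta$-perturbation of }\bar X\},
\]
where $\bar X$ ranges over all finite datasets in the unit ball of $\R^n$ with margin at least $\gamma$.
\end{definition}

A positive radius already forces the configuration described in~\cite{AFS}.

\begin{proposition}\label{prop:radon}
If $0\le\delta<\delta(X)$, then every $\delta$-perturbation of $X$ has at most $n+1$ support vectors and a unique Radon point.
\end{proposition}

\begin{proof}
Such a perturbation has a positive radius itself, so it suffices to treat $X$. Let $S$ index the support vectors. Suppose an optimal $\lambda$ vanishes at some $i\in S$. Moving $x_i$ slightly in the direction $y_ip$ keeps $\lambda$ optimal and removes $i$ from $S$, which is impossible. So every optimal $\lambda$ is positive on $S$.

Consequently $\mu\mapsto\sum\mu_iy_ix_i$ is injective on $E_S$, since otherwise we could move $\lambda$ along the kernel until an entry vanished. The image lies in $p^\perp$, so $|S|-2\le n-1$. Injectivity also makes the optimal $\lambda$ unique. The convex coefficients of any Radon point form an optimal $\lambda$, and conversely, so there is exactly one Radon point.
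\end{proof}

\subsection{Related work}
Veelaert~\cite{Veelaert} also proved that the projected convex hulls intersect, and Sober\'on~\cite{Soberon} gave an elementary proof and a multi-class extension. Generic nondegeneracy for SVMs without an offset appears in~\cite{Soudry}. None of these results gives a radius.

Adding noise to an arbitrary input is the smoothed analysis of Spielman and Teng. Distances to degeneracy and related gaps have been estimated for random or smoothed linear programs~\cite{CC,ST}, zero-sum games~\cite{AS}, and optimization over $0/1$ polytopes~\cite{BV,Friedlander}. The general tube estimates of B\"urgisser, Cucker, and Lotz~\cite{BCL} involve the degree of the degenerate locus, which for an SVM grows like a power of $m$. We know of no earlier bound for $R_n(\eta)$.

We borrow several ideas. Conditioning on all but one noise variable, so that a constraint becomes tight at a single threshold, is in the spirit of~\cite{BV}. Playing large multipliers and large slacks against the total curvature of a convex function comes from work on the simplex method by Huiberts, Lee, and Zhang~\cite{HLZ} and by Bach and Huiberts~\cite{BH}. Here that tradeoff is iterated along a chain of faces, with the quadratic objective controlling the speed of the solution. Our examples are related to deformed products~\cite{AZ}, which G\"artner, Jaggi, and Maria~\cite{GJM} used to build long SVM regularization paths, and to iterated sawtooth maps~\cite{Telgarsky}.

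\subsection{Heights and slopes}
Fix an orthogonal splitting $\R^n=\R^{n-1}\times\R$ and write $y_ix_i=(w_i,h_i)$. We call $h_i$ the \emph{height}. The next lemma applies when the last axis is nearly normal to the optimal hyperplane.

\begin{lemma}\label{lem:transfer}
Let $\bar\gamma\ge\gamma$ and $0<\zeta\le\gamma/2$. Suppose that $\sum\lambda_ih_i\ge\bar\gamma-\zeta$ for all $\lambda\in\Delta$, and that $X$ has margin at most $\bar\gamma+\zeta$. Then $X$ is separable, and there is a $v\in\R^{n-1}$ such that the support vectors are the minimizers of $h_i+v\cdot w_i$ within each class. For any optimal $\lambda$,
\[
|v|\le C\zeta^{1/2},\qquad\Big|\bar\gamma v-\sum_i\lambda_iw_i\Big|\le C\zeta^{3/2},
\]
where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Write $p=(W,H)$. The hypotheses give $|H-\bar\gamma|\le\zeta$ and $|W|^2\le(\bar\gamma+\zeta)^2-(\bar\gamma-\zeta)^2=4\bar\gamma\zeta$. Take $v=W/H$, so that $\bar\gamma v-W=(\bar\gamma-H)v$.
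\end{proof}

\section{A quadratic program with fixed slopes}\label{sec:model}

Lemma~\ref{lem:transfer} will let us replace the SVM by a problem whose value is convex in the heights. Fix $D\ge2$ and vectors $a_1,\dots,a_m\in\R^{n-1}$ with $|a_i|\le D$, and write $A\lambda=\sum\lambda_ia_i$. For $b\in\R^m$, let
\begin{equation}\label{eq:QP}
V(b)=\min\Big\{\tfrac12|z|^2+c_++c_-\ :\ s_i:=c_{y_i}+a_i\cdot z-b_i\ge0\text{ for all }i\Big\},
\end{equation}
where $z\in\R^{n-1}$ and $c_\pm\in\R$. The minimizer is unique, and $V$ is convex and nondecreasing in each $b_i$. We call $s_i$ the \emph{slack}, and call $i$ \emph{tight} if its slack vanishes at the minimizer.

\subsection{Cells}
A point $z$ is optimal exactly when $z=A\lambda$ for some $\lambda\in\Delta$ supported on the indices that maximize $b_i-a_i\cdot z$ within their class. Any such vector of \emph{multipliers} is a subgradient of $V$. For solutions at $b$ and $\tilde b$, we have $(\lambda-\tilde\lambda)\cdot(b-A^Tz)\ge0$ and $(\tilde\lambda-\lambda)\cdot(\tilde b-A^T\tilde z)\ge0$. Adding these gives
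\begin{equation}\label{eq:monotone}
|z-\tilde z|^2\le(\lambda-\tilde\lambda)\cdot(b-\tilde b).
\end{equation}
In particular the solution is continuous in $b$.

Call $S$ \emph{independent} if it meets both classes and $A$ is injective on $E_S$. Then $|S|\le n+1$. Minimizing the objective of~\eqref{eq:QP} subject only to $s_i=0$ for $i\in S$ gives a value $V^S(b)$, a solution $z^S(b)$, multipliers $\lambda^S(b)$, and slacks $s^S_j(b)$. The last three are affine in $b$. The \emph{cell} of $S$ is the open convex polyhedron
\[
\mathcal C_S=\{b:\lambda^S_i(b)>0\text{ for }i\in S,\ s_j^S(b)>0\text{ for }j\notin S\}.
\]
On it the tight set is $S$ and $\nabla V=\lambda^S$.

At any $b$, multipliers of minimal support have an independent support $S$, and then $b\in\mathcal C_S$ unless $s_j^S(b)=0$ for some $j\notin S$. So the cells cover the complement of finitely many hyperplanes.

\subsection{Restricting to a face}
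Let $F$ be independent, and put $N_F=(AE_F)^\perp$, a space of dimension $n+1-|F|$. The solutions of $s_i=0$ for $i\in F$ have the form $z=z^F(b)+r$ with $r\in N_F$. At such a point the objective is $V^F(b)+\frac12|r|^2$, and the slack of $j$ is $s_j^F(b)+\hat a_j\cdot r$. Here $\hat a_j$ is the projection to $N_F$ of $a_j-a_l$, for any $l\in F$ in the class of $j$. Thus $|\hat a_j|\le2D$.

For $f\in N_F$ with $|f|\le\frac12$, define
\[
U_{F,f}(b)=\min\{|r|+f\cdot r\ :\ r\in N_F,\ s_j^F(b)+\hat a_j\cdot r\ge0\text{ for all }j\},\qquad d_F=U_{F,0}.
\]
These functions are convex in $b$, with value $+\infty$ where the constraints are infeasible. If all of $F$ is tight at $b$, then $r=z-z^F$ attains $d_F(b)$, and
\begin{equation}\label{eq:split}
V(b)=V^F(b)+\tfrac12d_F(b)^2.
\end{equation}
The projection of $z^F$ to $N_F$ does not depend on $b$. Hence $r$ moves no faster than $z$. For independent $S\supseteq F$, projecting $z^S=A\lambda^S$ gives
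\begin{equation}\label{eq:force}
z^S-z^F=\sum_{j\in S\setminus F}\lambda_j^S\,\hat a_j,
\end{equation}
and the vectors $\hat a_j$ in this sum are linearly independent.

The following lemma is our means of showing that a constraint stays tight. We write $U'(b;q)$ for a directional derivative.

\begin{lemma}\label{lem:freeze}
Let $U=V$, or let $U=d_F$ where $F$ is tight at $b+q$ and $j\notin F$. Suppose $U(b)$ and $U'(b;q)$ are finite, $\kappa>0$, and
\[
U(b-\kappa e_j)\le U(b)-\theta,\qquad U(b+2q)<U(b)+2U'(b;q)+\theta.
\]
Then $j$ is tight at $b+q$.
\end{lemma}

\begin{proof}
By convexity,
\[
U(b+q-\tfrac\kappa2e_j)\le\tfrac12U(b+2q)+\tfrac12U(b-\kappa e_j)<U(b)+U'(b;q)\le U(b+q).
\]
Relaxing a constraint that is not tight cannot lower the value of a convex program.
\end{proof}

\section{The quadratic program for points in regular position}\label{sec:regular}

Now let $b=\bar b+g$, where $\bar b$ is arbitrary and $g$ is a standard Gaussian vector. We define a quantitative kind of general position, show that it is likely, and deduce that $b$ lies deep inside its cell.

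Fix $0<\varepsilon<\frac12$ and put $\Lambda=\varepsilon^{-1}\log(mD)$. In this section $C$ denotes constants depending only on $n$, and $P\gtrsim Q$ means $P\ge\Lambda^{-C}Q$.

\subsection{The definition of regular position}
The definition involves parameters $K,L\ge1$ and $0<\kappa\le1/K$, which are chosen in Lemma~\ref{lem:likely}.

For each independent $F$ we fix a finite set $\mathcal N_F\subset N_F$ of vectors of length at most $\frac12$, containing $0$. If $\dim N_F\ne2$, it is $\{0\}$. If $\dim N_F=2$, we require that for each $\varphi\in[\kappa/(2D),\pi]$, every vector of length at most $\varphi/8$ is within $\varphi/100$ of $\mathcal N_F$. Using one net for each dyadic scale gives $|\mathcal N_F|\le C\log(D/\kappa)$.

Fix an index $i$. Let $b(t)$ parametrize the line through $b$ parallel to $e_i$, so that $b_i(t)=\bar b_i+t$. Almost surely all but finitely many points of this line lie in cells, and we assume so. Let $b=b(t)\in\mathcal C_S$ with $|t|\le K$. For each $F\subseteq S$ meeting both classes, define:
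\begin{itemize}
\item $I_F$, the component containing $t$ of $\{t'\in[-K,K]: F\text{ is tight at }b(t')\}$;
\item $Z_F$, the set of $t'\in I_F$ with $d_F(b(t'))=0$, which is empty or a closed interval;
\item $\psi_{F,f}$, the right derivative of $U_{F,f}(b(\cdot))$ on the interior of $I_F$, truncated to $[-3L,3L]$.
\end{itemize}

\begin{definition}\label{def:regular}
A point $b\in\mathcal C_S$ is in \emph{regular position} if $\|g\|_\infty\le K$, if $s_j\ge\kappa$ for all $j\notin S$, and if for each $i\in S$ the following hold on the line parallel to $e_i$.
\begin{enumerate}
\item[(i)] $|\lambda_i(t')-\lambda_i(t)|\le\frac12\min\{\lambda_i(t),1-\lambda_i(t)\}$ whenever $|t'-t|\le\kappa$.
\item[(ii)] $|z'(t)|\le L$.
\item[(iii)] For every $F$, the endpoints of $I_F$ and $Z_F$ are at distance at least $\kappa|I_F|$ from $t$.
\item[(iv)] For every $F$, every $f\in\mathcal N_F$, and every $t'$ interior to $I_F$,
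\[
|\psi_{F,f}(t')-\psi_{F,f}(t)|\le\frac{|t'-t|}{\kappa|I_F|}.
\]
\end{enumerate}
\end{definition}

\subsection{Regular position is likely}
We use the Hardy--Littlewood maximal inequality in the following form. If $\psi$ is nondecreasing on an interval and has total increase $T$, then the set of $t$ such that $|\psi(t')-\psi(t)|>H|t'-t|$ for some $t'$ has measure at most $CT/H$.

\begin{lemma}\label{lem:likely}
The parameters can be chosen with $K,L,1/\kappa\le\Lambda^C$ so that $b$ is in regular position with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Take $K=C\sqrt{\log(m/\varepsilon)}$, so that $\|g\|_\infty>K$ has probability at most $\varepsilon/2$. Fix $i$ and a line parallel to $e_i$. There is a threshold $t_*\ge-\infty$ such that $i$ is tight for $t\ge t_*$. For $t<t_*$ the solution is that of the problem with $i$ deleted, and $s_i=t_*-t$. So the condition on $s_i$ fails only in $(t_*-\kappa,t_*)$. We next bound the measure of the set of $t\in[-K,K]$ with $t\ge t_*$ at which one of (i)--(iv) fails.

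The function $\lambda_i$ is nondecreasing, and~\eqref{eq:monotone} gives $\lambda_i'\ge|z'|^2$ inside cells. So $\int|z'|^2\le1$, and (ii) fails on a set of measure at most $L^{-2}$.

Let $t^*=\inf\{t:\lambda_i(t)=1\}$. Between $t_*$ and $t^*$, another index $l$ of the same class is tight, so $(a_i-a_l)\cdot z'=1$ and $\lambda_i'\ge1/(4D^2)$. Hence on $[t_*+\kappa,t^*-\kappa]$ the nondecreasing function $\log(\lambda_i/(1-\lambda_i))$ has absolute value at most $\log(4D^2/\kappa)$. Discard the points within $2\kappa$ of $t_*$ or $t^*$. Among the remaining $t<t^*$, discard those for which this function increases by more than $\frac14$ on $[t-\kappa,t+\kappa]$. Markov's inequality shows that we have discarded measure at most $C\kappa\log(D/\kappa)$, and (i) holds elsewhere.

At almost every $t$, at most $2^{n+1}$ sets $F$ are tight. So the intervals $I_F$ that occur anywhere on the line, counted once for each $F$, have total length at most $2^{n+2}K$. In each of them, (iii) fails on measure at most $8\kappa|I_F|$, and (iv) fails on measure at most $CL\kappa|I_F||\mathcal N_F|$.

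Altogether the exceptional set on the line has measure at most
\[
\rho=C\big(L^{-2}+\kappa LK\log(D/\kappa)\big),
\]
and it lies in $[-K,K]\cap[t_*-1/K,\infty)$. At any point $t$ of this range, the standard Gaussian density is at most $CK\Pr[g_i\ge t+1/K]\le CK\Pr[g_i\ge t_*]$. Conditionally on the line, the probability of failure is therefore at most $CK\rho$ times the probability that $i$ is tight. Almost surely at most $n+1$ indices are tight. Averaging over lines and summing over $i$ bounds the probability of failure by $CK\rho$. Choose first $L$ and then $\kappa$ to make this at most $\varepsilon/2$.
\end{proof}

\subsection{Regular position and stability}
Fix $b\in\mathcal C_S$ in regular position, with multipliers $\lambda$. Integrating (i) gives
\begin{equation}\label{eq:gain}
V(b-\kappa e_j)\le V(b)-\kappa\lambda_j/2\qquad(j\in S).
\end{equation}
Call $F\subseteq S$ \emph{leading} if it meets both classes and $\lambda_l>4\lambda_j$ for all $l\in F$ and $j\in S\setminus F$. The leading sets form a chain whose largest member is $S$.

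\begin{lemma}\label{lem:leading}
If $F$ is leading and $j\in S\setminus F$, then $F$ is tight at $b-\kappa e_j$.
\end{lemma}

\begin{proof}
Let $l\in F$ and $q=-\kappa e_j$. We have $V(b+2q)\le V(b)=V(b)+2V'(b;q)+2\kappa\lambda_j$, and $2\kappa\lambda_j<\kappa\lambda_l/2$. Apply Lemma~\ref{lem:freeze} and~\eqref{eq:gain} to the index $l$.
\end{proof}

For the next three lemmas we fix $i\in S$ and work on the line parallel to $e_i$, with $b=b(t)$. Three constraints stay tight at no cost in $D$.

\begin{lemma}\label{lem:start}
There is a leading set $F$ with $|F|\ge\min\{3,|S|\}$ and $|I_F|\gtrsim1$.
\end{lemma}

\begin{proof}
Put $\mu=\min\{\lambda_i,1-\lambda_i\}$. Select an index of largest multiplier in each class and then, if $|S|\ge3$, an index of largest multiplier among the rest. The first two multipliers are at least $1/n$. The third is at least $\lambda_i$ if $i$ is not one of the first two indices, and at least $(1-\lambda_i)/n$ otherwise. So the smallest leading set $F$ containing the selected indices has $\lambda_j\ge4^{-n}\mu/n$ for all $j\in F$.

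By (i), for $|2h|\le\kappa$ we have $V(b+2he_i)\le V(b)+2h\lambda_i+|h|\mu$. Lemma~\ref{lem:freeze} and~\eqref{eq:gain} now show that $F$ is tight at $b+he_i$ for $|h|\le\kappa/C$.
\end{proof}

Each further leading set costs one square root.

\begin{lemma}\label{lem:step}
Let $F\subsetneq G$ be consecutive leading sets, and suppose $|I_F|\gtrsim\tau$ with $1/D\le\tau\le1$. Then $|I_G|\gtrsim\sqrt{\tau/D}$.
\end{lemma}

\begin{proof}
Let $j\in G\setminus F$. Its multiplier is at least $4^{-n}$ times the largest multiplier outside $F$. By~\eqref{eq:force}, $0<d_F(b)\le CD\lambda_j$. The value $V^F$ does not depend on $b_j$. So Lemma~\ref{lem:leading}, \eqref{eq:split}, and~\eqref{eq:gain} give $d_F(b)^2-d_F(b-\kappa e_j)^2\ge\kappa\lambda_j$, and therefore
\[
d_F(b)-d_F(b-\kappa e_j)\ge\frac{\kappa\lambda_j}{2d_F(b)}\ge\frac{\kappa}{CD}.
\]
By (ii), the derivative of $d_F$ along the line has absolute value at most $L$ at $t$. By (iii) and (iv), the truncation in $\psi_{F,0}$ has no effect within distance $\kappa|I_F|$ of $t$. Integrating (iv), for $|2h|<\kappa|I_F|$ we obtain
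\[
d_F(b+2he_i)\le d_F(b)+2d_F'(b;he_i)+\frac{2h^2}{\kappa|I_F|}.
\]
For such $h$ the set $F$ is tight at $b+he_i$. By Lemma~\ref{lem:freeze}, so is $j$, provided that also $h^2<\kappa^2|I_F|/(CD)$. Hence $|I_G|\gtrsim\min\{\tau,\sqrt{\tau/D}\}=\sqrt{\tau/D}$.
\end{proof}

When only a plane is left, the last two constraints together cost one square root. This saving makes the exponents sharp in dimensions four and five. We obtain it by tilting the objective until both constraints have large multipliers.

\begin{lemma}\label{lem:plane}
Suppose $|S|=n+1$, and let $F$ be leading with $|F|=n-1$. If $|I_F|\gtrsim\tau$ with $1/D\le\tau\le1$, then $|I_S|\gtrsim\sqrt{\tau/D}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step} we may assume, after renumbering, that $S=F\cup\{1,2\}$ and that $G=F\cup\{1\}$ is leading, with $|I_G|\gtrsim\sqrt{\tau/D}$. Let $t_1$ be the right endpoint of $I_S$ and put $h=t_1-t>0$. We may assume $h<\kappa|I_G|$. By (iii), $t_1$ is then interior to $I_G\subseteq I_F$, and $d_G(b(t_1))>0$. Since no independent set is larger than $S$, we have $z=z^S$ and $\lambda^S\ge0$ on $[t,t_1]$.

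\emph{A new constraint becomes tight.}
Applying~\eqref{eq:force} to $G\subset S$ shows that $\lambda_2^S>0$ near $t_1$. If $z^S$ remained feasible just after $t_1$, it would solve the problem restricted to $G$, and $S$ would remain tight. So for some $j\notin S$, the slack $s_j^S$ vanishes at $t_1$ and is negative afterwards. Write $s=s_j^S(b)\ge\kappa$, so that this slack has slope $-s/h$.

In the plane $N_F$, write $\hat a_j=\chi_1\hat a_1+\chi_2\hat a_2$. The slacks at any $r\in N_F$ satisfy
\begin{equation}\label{eq:slacks}
s_j=s_j^S+\chi_1s_1+\chi_2s_2.
\end{equation}
Just after $t_1$ there is a feasible point with $s_1=0$, so $\chi_2>0$. At $b-\kappa e_2$ the whole of $S$ is tight, by Lemma~\ref{lem:leading} and (i). The slack of $j$ there is $s-\kappa\chi_2$, so $\chi_2\le s/\kappa$. It follows that
\begin{equation}\label{eq:chi}
|\chi_1||\hat a_1|\le4Ds/\kappa,\qquad|\chi_2||\hat a_2|\le4Ds/\kappa.
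\end{equation}
Let $\varphi\in(0,\pi)$ be the angle between $\hat a_1$ and $\hat a_2$. Passing from $b$ to $b-\kappa e_2$ moves the solution by $\kappa/(|\hat a_2|\sin\varphi)$. By~\eqref{eq:monotone} this is at most $1$, so $\varphi\ge\kappa/(2D)$.

\emph{Choice of the tilt.}
Let $r(t')=z^S(b(t'))-z^F(b(t'))$. This is affine, with velocity $r'$ of length at most $L$. The vector $r(t_1)$ is nonzero and lies in the cone spanned by $\hat a_1$ and $\hat a_2$. Rotate its unit vector $u$ by $\varphi/8$ toward the farther edge of the cone, and choose $f\in\mathcal N_F$ so that $c=u+f$ is within $\varphi/100$ of the result. Then $0.96\le|c|\le2$, and $c$ lies in the cone at an angle of at least $\varphi/10$ from both edges. The law of sines gives
\[
c=\mu_1\hat a_1+\mu_2\hat a_2,\qquad\mu_1|\hat a_1|\ge\tfrac1{20},\quad\mu_2|\hat a_2|\ge\tfrac1{20}.
\]

\emph{The tilted value has a corner.}
Let $r$ be feasible at time $t'$. By~\eqref{eq:slacks} and~\eqref{eq:chi},
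\[
|r|+f\cdot r\ \ge\ c\cdot r\ =\ c\cdot r(t')+\mu_1s_1+\mu_2s_2\ \ge\ c\cdot r(t')+\frac{\kappa}{80Dh}\max\{t'-t_1,0\}.
\]
On $[t,t_1]$ we also have $U_{F,f}(b(t'))\le|r(t')|+f\cdot r(t')$. The two bounds agree at $t_1$, together with their left derivatives. Thus at $t_1$ the left derivative of $U_{F,f}$ is $c\cdot r'\in[-2L,2L]$, and the right derivative is larger by at least $\kappa/(80Dh)$. Letting $t'\downarrow t_1$ in (iv) yields
\[
\min\Big\{1,\frac{\kappa}{80Dh}\Big\}\le\frac{h}{\kappa|I_F|}<1.
\]
Hence $|I_S|^2\ge h^2\ge\kappa^2|I_F|/(80D)$.
\end{proof}

\begin{theorem}\label{thm:model}
Let $k=\max\{\lceil n/2\rceil-1,\,n-3\}$. With probability at least $1-\varepsilon$, a single cell contains every $\tilde b$ with
\[
\|\tilde b-b\|_\infty\le\Lambda^{-C}D^{-1+2^{-k}}.
\]
\end{theorem}

\begin{proof}
Let $b\in\mathcal C_S$ be in regular position and fix $i\in S$. Put $\tau_l=D^{-1+2^{-l}}$, so that $\tau_0=1$ and $\tau_{l+1}=\sqrt{\tau_l/D}$. Start from the set in Lemma~\ref{lem:start} and climb the chain of leading sets with Lemma~\ref{lem:step}.

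This takes no steps if $n\le2$, and at most one if $n=3$. If $n\ge4$, it takes at most $n-3$ steps unless the chain has a member of each size $3,4,\dots,n+1$. In that case Lemma~\ref{lem:plane} replaces the last two steps by one. So in every case $|I_S|\gtrsim\tau_k$.

On $Z_S$ the solution is $z^S$. The slacks $s_j^S$ for $j\notin S$ are affine, nonnegative on $Z_S$, and positive at $t\in Z_S$. So they are positive in the interior of $Z_S$. There the tight set is $S$, and the same reasoning applies to the multipliers $\lambda^S$. By (iii), it follows that $b\pm\tau e_i\in\mathcal C_S$ for all $i\in S$, where $\kappa\ge\tau\gtrsim\tau_k$.

By convexity, changing the coordinates in $S$ by at most $\tau/(2n+2)$ each keeps $b$ in $\mathcal C_S$ and keeps the slacks outside $S$ above $\kappa/2$. A coordinate $b_j$ with $j\notin S$ affects only $s_j^S$, with coefficient $-1$. These coordinates may therefore be changed by the same amount.
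\end{proof}

\section{SVMs for perturbed points}

We return to support vector machines. Constants may now depend on $n$ and $\gamma$.

\begin{theorem}\label{thm:gauss}
There is a constant $C$ with the following property. Let $\bar X$ consist of $m$ labeled points in the unit ball of $\R^n$, with margin at least $\gamma$. Let $0<\sigma,\varepsilon<\frac12$ and $\Lambda=\varepsilon^{-1}\log(m/\sigma)$, and assume $\sigma\le\Lambda^{-C}$. Obtain $X$ by adding independent $N(0,\sigma^2I_n)$ noise to the points. Then with probability at least $1-\varepsilon$,
\[
\delta(X)\ge\Lambda^{-C}\sigma^{\beta_n}.
\]
\end{theorem}

\begin{proof}
Let $\bar\gamma$ be the margin of $\bar X$, and take the last axis along its vector $p$. Write $y_ix_i=(w_i,h_i)$ for the noisy data. With probability at least $1-\varepsilon/2$, no point moves by more than $\Lambda^{C_1}\sigma\le1$. Put
\[
a_i=\frac{w_i}{\sqrt{\bar\gamma\sigma}},\qquad b_i=-\frac{h_i}{\sigma},\qquad D=\frac{2}{\sqrt{\gamma\sigma}}.
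\]
Conditionally on the $w_i$, the $b_i$ are independent Gaussians of variance $1$. Whenever all $|w_i|\le2$, apply Theorem~\ref{thm:model} with failure probability $\varepsilon/2$. Since $\beta_n-1=\frac12(1-2^{-k})$, the tight set is constant on $\|\tilde b-b\|_\infty\le\tau$, where $\tau=\Lambda^{-C_2}\sigma^{\beta_n-1}$. Assume that both events occur.

Let $\tilde X$ be a $\delta$-perturbation of $X$ with $\delta\le\sigma$, and with coordinates $(\tilde w_i,\tilde h_i)$. Lemma~\ref{lem:transfer} applies to it with $\zeta=4\Lambda^{C_1}\sigma$, giving $v$ and an optimal $\lambda$. Define
\[
z=A\lambda,\qquad\tilde b_i=a_i\cdot z-\frac{\tilde h_i+v\cdot\tilde w_i}{\sigma}.
\]
The maximizers of $\tilde b_i-a_i\cdot z$ in each class are the support vectors of $\tilde X$, and $\lambda$ is supported on them. So $z$ solves~\eqref{eq:QP} at $\tilde b$, and the tight set there indexes the support vectors of $\tilde X$.

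Since $\sigma a_i\cdot z=w_i\cdot\sum_j\lambda_jw_j/\bar\gamma$, the estimates of Lemma~\ref{lem:transfer} give
\[
\|\tilde b-b\|_\infty\le C_3(\delta+\zeta^{3/2})/\sigma.
\]
Because $\beta_n<\frac32$, we have $C_3\zeta^{3/2}/\sigma\le\tau/2$ once $\sigma\le\Lambda^{-C}$ with $C$ large. Hence all $\delta$-perturbations with $\delta\le\sigma\tau/(2C_3)$ have the same support vector indices.
\end{proof}

If we may choose the perturbation, the number of points drops out entirely.

\begin{theorem}\label{thm:exists}
For all sufficiently small $\eta$, we have $R_n(\eta)\ge\eta^{\beta_n}/\log^C(1/\eta)$.
\end{theorem}

\begin{proof}
Let $\bar X$ have margin $\bar\gamma\ge\gamma$ and unit normal $u=p/|p|$. Choose an $(\eta/20)$-net within each class, with at most $(C/\eta)^n$ points in total. Apply Theorem~\ref{thm:gauss} to the net, with $\varepsilon=\frac14$ and $\sigma=\eta/(C\sqrt{\log(1/\eta)})$. With positive probability this gives an $(\eta/20)$-perturbation of the net whose radius exceeds $\delta=\eta^{\beta_n}/\log^C(1/\eta)$. We may assume $\delta\le\eta/20$. Move each remaining point $x_j$ by $\eta y_ju$.

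Consider any further $\delta$-perturbation. The perturbed net has margin at most $\bar\gamma+\eta$, and its vector $\tilde p$ satisfies $u\cdot\tilde p\ge\bar\gamma-\eta$. So its unit normal $\tilde u$ satisfies $u\cdot\tilde u\ge\frac12$. If $j$ is outside the net and $l$ is its neighbor in the net, then
\[
\tilde u\cdot(y_j\tilde x_j-y_l\tilde x_l)\ge\eta/2-4\eta/20>0.
\]
Thus the points outside the net are not support vectors and do not affect the SVM.
\end{proof}

\section{Datasets for which every perturbation is unstable}

We now prove the upper bound in~\eqref{eq:main}. The example is built in levels. Each level uses two dimensions to fold the motion of the previous level into a faster sawtooth.

\begin{theorem}\label{thm:example}
For each $n$ and all sufficiently small $\eta$, there is a dataset $\bar X$ of at most $C\eta^{-1/4}$ points in the unit ball of $\R^n$, with margin at least $1$, such that every $\eta$-perturbation $X$ has $\delta(X)\le C\eta^{\alpha_n}$. Here $C$ depends only on $n$.
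\end{theorem}

\begin{proof}
For $n\le2$, place one positive point at $\frac12$ and two negative points at $-\frac12$ and $-\frac12-\eta$ on an axis. After an $\eta$-perturbation, a move of at most $4\eta$ hides either negative point behind the other, as seen from the positive point. So $\delta(X)\le4\eta$.

\emph{The construction.}
Let $n\ge3$ and $k=\lceil n/2\rceil-1$. Put
\[
D=\frac1{10\sqrt\eta},\quad B=120,\quad\rho_l=\Big(\frac BD\Big)^{2^{-l}},\quad A_l=\Big(\frac BD\Big)^{1-2^{-l}},\quad G_l=10^{k+1-l}.
\]
Then $A_0=1$, $A_l=\rho_lA_{l-1}$, and $A_{l-1}\rho_l^2=B/D$. As $\eta\to0$, each $\rho_l$ tends to $0$ and each $DA_l$ tends to infinity.

Name $2k$ of the coordinates of $z\in\R^{n-1}$ as $\xi_0,\dots,\xi_{k-1},\omega_1,\dots,\omega_k$, and set $\xi_k=0$. We specify affine functions $\bar b_i-a_i\cdot z$. The positive class has two, indexed by $+$ and $-$:
\[
\pm G_0\xi_0+\sum_{l=1}^kG_lA_{l-1}\omega_l.
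\]
The negative class has the zero function, indexed by $0$. For each level $1\le l\le k$ and each integer $j$ with $|j\rho_l|\le2$, it also has the function
\[
D\Big(j\rho_l\,\xi_{l-1}-\tfrac12A_{l-1}(j\rho_l)^2-\omega_l-(-1)^j\rho_l\xi_l\Big).
\]
Define $\bar X$ by $y_i\bar x_i=(\sqrt\eta\,a_i,\bar h_i)$, where $\bar h_i=\frac12-\eta\bar b_i$. For small $\eta$ we have $|a_i|\le3D$ and $-2D\le\bar b_i\le0$. So the points lie in the unit ball and the margin is at least $1$. There are $O(D^{1/2})$ points. Giving weight $\frac12$ to each positive index and weight $1$ to the index $0$ shows that the margin is at most $1+C\eta$.

\emph{Reduction to a quadratic program.}
Take any $2\eta$-perturbation, with heights $h_i$. Apply Lemma~\ref{lem:transfer} with $\bar\gamma=\gamma=1$ and $\zeta=C\eta$, and put $z=v/\sqrt\eta$. Then $|z|\le C$, and $z=A\lambda+f$ with $|f|\le C/D$. The support vectors are the maximizers in each class of $\bar b_i+\nu_i-a_i\cdot z$, where
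\begin{equation}\label{eq:nu}
\nu_i=(\bar h_i-h_i)/\eta+O(1/D),\qquad|\nu_i|\le3.
\end{equation}
Therefore $z$ is the unique minimizer of
\begin{equation}\label{eq:forced}
\tfrac12|z-f|^2+\max_{y_i=1}(\bar b_i+\nu_i-a_i\cdot z)+\max_{y_i=-1}(\bar b_i+\nu_i-a_i\cdot z).
\end{equation}

\emph{A candidate minimizer.}
The perturbed function with index $(l,j)$ is at most the one with index $0$ exactly when $\omega_l+(-1)^j\rho_l\xi_l\ge P_{l,j}(\xi_{l-1})$, where
\[
P_{l,j}(\xi)=\frac{\xi^2}{2A_{l-1}}-\frac{B}{2D}\Big[\Big(j-\frac{\xi}{A_l}\Big)^2-\frac{2(\nu_{l,j}-\nu_0)}B\Big].
\]
This function is affine with slope $j\rho_l$, and the last term in the bracket has absolute value at most $\frac1{10}$. Let $P_l^{\rm ev}$ and $P_l^{\rm od}$ be the maxima over even and odd $j$. Define $\xi_0=(\nu_--\nu_+)/(2G_0)$ and, for $1\le l<k$,
\begin{equation}\label{eq:fold}
\xi_l=\frac{P_l^{\rm ev}(\xi_{l-1})-P_l^{\rm od}(\xi_{l-1})}{2\rho_l},\qquad
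\omega_l=\frac{P_l^{\rm ev}(\xi_{l-1})+P_l^{\rm od}(\xi_{l-1})}2.
\end{equation}
Finally put $\omega_k=\max_jP_{k,j}(\xi_{k-1})$, and let any unused coordinate agree with $f$.

For $|\xi|\le A_{l-1}$, the even maximizer changes once within $\frac1{20}$ of each odd value of $\xi/A_l$, and nowhere else. The same holds with the parities exchanged. So the even and odd maximizers are always adjacent integers. It follows that $\xi_{l-1}\mapsto\xi_l$ is piecewise linear with slopes $\pm\frac12$, and that its breakpoints are at least $A_l/2$ apart. Both maxima are within $B/D$ of $\xi^2/(2A_{l-1})$. Induction on $l$ therefore gives $|\xi_l|\le A_l$ and $|\omega_l|\le A_{l-1}$.

\emph{The candidate is optimal.}
At the candidate, both positive indices and the index $0$ attain the maxima in~\eqref{eq:forced}. So do an even and an odd index at each level $l<k$, to which we give weights $p_l/D$ and $q_l/D$. Put $M_l=p_l+q_l$. At level $k$ we give weight $M_k/D$ to one maximizer.

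Stationarity in $\omega_l$ determines $M_l$. Since $|f|\le A_k$ for small $\eta$, it gives
\[
(G_l-2)A_{l-1}\le M_l\le(G_l+2)A_{l-1}.
\]
For $l=k-1,\dots,1$ in turn, stationarity in $\xi_l$ determines $p_l-q_l$, and
\[
\rho_l|p_l-q_l|\le2A_l+2M_{l+1}\le(2G_{l+1}+6)A_l<(G_l-2)A_l\le\rho_lM_l.
\]
So $p_l,q_l>0$. Stationarity in $\xi_0$ determines the difference of the two positive weights. Its absolute value is at most $(2G_1+6)/G_0<1$, so both weights are positive. The remaining weight $1-\sum_lM_l/D$, on the index $0$, is positive as well. Hence the candidate minimizes~\eqref{eq:forced}.

In particular some index $(k,j)$ is a support vector, and every such index satisfies
\begin{equation}\label{eq:last}
|j-\xi_{k-1}/A_k|\le1.
\end{equation}

\emph{Moving one point.}
Let $X$ be an $\eta$-perturbation of $\bar X$. Lower the height of the index $+$ by $\eta t$, for $0\le t\le T:=20\cdot4^kG_0A_k$. For small $\eta$ these datasets are $2\eta$-perturbations of $\bar X$. By~\eqref{eq:nu}, the number $\nu_+$ increases by $t$ and the other $\nu_i$ stay fixed, up to errors $O(1/D)$. By~\eqref{eq:fold}, these errors change $\xi_{k-1}$ by $O(1/D)=o(A_k)$.

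Without the errors, $\xi_0$ sweeps an interval of length $10\cdot4^kA_k=o(A_{k-1})$. Under each map in~\eqref{eq:fold}, an interval this short contains at most one breakpoint, so its length is multiplied by a factor between $\frac14$ and $\frac12$. Thus $\xi_{k-1}$ sweeps an interval of length at least $10A_k$. With the errors restored, it still takes two values more than $2A_k$ apart. By~\eqref{eq:last}, the corresponding datasets have different support vectors. Therefore
\[
\delta(X)\le\eta T\le C\eta^{1+\frac12(1-2^{-k})}=C\eta^{\alpha_n}.\qedhere
\]
\end{proof}

The theorem also limits what noise can achieve. Take $\eta=C\sigma\sqrt{\log(1/\sigma)}$. With probability tending to $1$ as $\sigma\to0$, Gaussian noise of size $\sigma$ is an $\eta$-perturbation of this $\bar X$. So the exponent in Theorem~\ref{thm:gauss} cannot be lowered below $\alpha_n$.

\section{Conclusion}

We have attached a radius to the stability theorem of Adams, Farnell, and Story, uniformly in the number of data points. When the margin is bounded below, a perturbation of size $\eta$ secures a radius of order $\eta$ on the line and in the plane, $\eta^{5/4}$ in dimensions three and four, and $\eta^{11/8}$ in dimension five. These orders are optimal up to logarithmic factors. In higher dimensions the optimal exponent lies between $\frac32-2^{-\lceil n/2\rceil}$ and $\frac32-2^{2-n}$.

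We end with three questions that remain open.

\begin{question}
Is $R_n(\eta)=\eta^{\alpha_n+o(1)}$ for every $n$? The first open case is $n=6$, where our bounds on the exponent are $\frac{11}8$ and $\frac{23}{16}$.
\end{question}

\begin{question}
Is a logarithmic factor necessary in~\eqref{eq:main}? The dyadic family of tilts in Lemma~\ref{lem:plane} is one possible source.
\end{question}

\begin{question}
What are the corresponding exponents for soft-margin SVMs, where the number of nonzero multipliers is not bounded in terms of the dimension?
\end{question}

\end{document}
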